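# On the Boundary of the Region Containing the Minimizer of the Sum of Two Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a sum of two strongly convex functions can be confined to a region determined by the individual minimizers, the convexity parameters, and a gradient bound. Kuwaranancharoen and Sundaram found the boundary of this region. We give a short proof of their theorem. The region is a sublevel set of one continuous function, and this function increases when the distances to the two minimizers are enlarged by a common factor. The same argument gives the boundary for every separation of the minimizers. For their companion result, in which the gradients are bounded on a convex set, we prove one inclusion and show by example that the other can fail.

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of functions, each known to only one agent [1]. If some agents are adversarial, the exact minimizer may be out of reach [2], and one would like to know where it can lie given limited information about the summands. On the real line, it lies between the individual minimizers. In higher dimensions it can leave their convex hull, even when there are only two summands [3].

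Kuwaranancharoen and Sundaram [3] enclosed the possible minimizers in a region defined by two ball constraints and an inequality between angles. Their main result, Theorem 1 of [3], identifies its boundary when the two minimizers are sufficiently close. The proof computes a coordinate threshold on the surface of each ball, compares it with the extent of the ball through a quadratic inequality, and then sorts boundary points into types. It does not argue that every solution of the resulting equation is a boundary point. The same authors later treated all separations through a further sequence of lemmas [4, Theorem 4.10], and showed that the true set of minimizers has the same boundary [4, Theorem 6.2]. Zamani, Glineur, and Hendrickx [5, Proposition 3.3] used interpolation conditions to obtain an exact membership test for possibly nonsmooth summands. That test involves three alternative inequalities and does not identify the boundary.

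**Our aim is to prove both inclusions of the boundary theorem of [3] by inspecting a single three-term formula.** From [3] we keep the idea of taking cosines in the angle condition (Lemma 4 there) and of testing points on the line through the minimizers (Lemma 3 there). Two observations replace the remaining work. Truncating a square root absorbs the ball constraints, so no thresholds or boundary types are needed. Scaling both distances makes every term monotone, so the reverse inclusion needs no derivatives. No result of the cited papers is used in our proofs.

## II. Notation and Preliminaries

*Sets:* The interior and boundary of $\mathcal E\subseteq\mathbb R^n$ are written $\mathcal E^\circ$ and $\partial\mathcal E$, and $d(x,\mathcal E)$ is the distance from $x$ to $\mathcal E$.

*Linear Algebra:* The norm $\|\cdot\|$ is Euclidean, and $\angle(u,v)\in[0,\pi]$ is the angle between nonzero vectors. We write points as $x=(z_1,\mathbf z)\in\mathbb R\times\mathbb R^{n-1}$, where $n\ge1$, and call the line $\mathbf z=\mathbf 0$ the *axis*.

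*Functions:* We put $a_+\triangleq\max\{a,0\}$. A differentiable function $f$ is $\sigma$-strongly convex if $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\sigma\|x-y\|^2$ for all $x,y$.

## III. Problem Statement

For $i=1,2$, let $f_i:\mathbb R^n\to\mathbb R$ be $\sigma_i$-strongly convex, with $\sigma_i>0$ and minimizer $x_i^*$. The minimizers are distinct, and we choose coordinates so that $x_1^*=(-r,\mathbf 0)$ and $x_2^*=(r,\mathbf 0)$ with $r>0$. Given $L>0$, put

$$d_i\triangleq\|x-x_i^*\|,\qquad s_i\triangleq\frac{\sigma_id_i}{L},$$

$$\mathcal U\triangleq\mathbb R^n\setminus\{x_1^*,x_2^*\},\qquad \mathcal H\triangleq\{x: s_1\le1,\ s_2\le1\}.$$

### A. Problem 1

For $x\in\mathcal U\cap\mathcal H$, define

$$\tilde\phi_i\triangleq\arccos s_i,\qquad \psi\triangleq\angle(x-x_1^*,\,x_2^*-x).$$

In [3], $\psi$ is written as $\pi-(\alpha_2-\alpha_1)$ with $\alpha_i=\angle(x-x_i^*,x_2^*-x_1^*)$. This is the same quantity, because $\alpha_2-\alpha_1$ is the angle at $x$ in the possibly degenerate triangle $x_1^*xx_2^*$. The region of interest is

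$$\hat{\mathcal M}\triangleq\{x\in\mathcal U\cap\mathcal H:\ \tilde\phi_1+\tilde\phi_2\ge\psi\}.\tag{1}$$

To see its meaning, let $x$ minimize $f_1+f_2$, and suppose that $g=\nabla f_1(x)=-\nabla f_2(x)$ satisfies $\|g\|\le L$. Strong convexity gives

$$g^T(x-x_1^*)\ge\sigma_1d_1^2,\qquad g^T(x_2^*-x)\ge\sigma_2d_2^2.$$

Thus $g\neq0$ and $x\in\mathcal U\cap\mathcal H$. Moreover, $g$ makes angles at most $\tilde\phi_1$ and $\tilde\phi_2$ with $x-x_1^*$ and $x_2^*-x$, respectively. The triangle inequality for angles yields $x\in\hat{\mathcal M}$, which is [3, Lemma 1].

Let $\mathcal T_n=\mathcal T_n(L)$ be the solution set of

$$\frac{z_1^2+\|\mathbf z\|^2-r^2}{d_1^2d_2^2}+\frac{\sigma_1\sigma_2}{L^2}=\sqrt{\frac1{d_1^2}-\frac{\sigma_1^2}{L^2}}\;\sqrt{\frac1{d_2^2}-\frac{\sigma_2^2}{L^2}},\tag{2}$$

an equation defined exactly on $\mathcal U\cap\mathcal H$. The first problem is to prove that $\partial\hat{\mathcal M}=\mathcal T_n\cup\{x_1^*,x_2^*\}$ whenever

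$$r\le\frac L2\min\Big\{\frac1{\sigma_1},\frac1{\sigma_2}\Big\}.\tag{3}$$

### B. Problem 2

Suppose instead that the gradients are bounded by $L$ throughout a compact convex set $\mathcal C$ containing $x_1^*$ and $x_2^*$. Here [3] works with the position-dependent bound

$$\tilde L(x)\triangleq L-\min\{\sigma_1,\sigma_2\}\,d(x,\partial\mathcal C),\qquad x\in\mathcal C.$$

Let $\mathcal I$ be the set of points $x\in\mathcal C$ at which some $\sigma_i$-strongly convex functions $f_i$ with minimizers $x_i^*$ both have gradient norm at most $\tilde L(x)$. We always have $\|\nabla f_i(x)\|\ge\sigma_id_i$, with equality for $f_i=\frac{\sigma_i}2\|\cdot-x_i^*\|^2$. Hence

$$\mathcal I=\{x\in\mathcal C:\ \sigma_id_i\le\tilde L(x),\ i=1,2\}.$$

Define $\hat{\mathcal N}$ and $\mathcal T_n(\tilde L)$ as in (1) and (2), with $\tilde L(x)$ in place of $L$ and $\mathcal I$ in place of $\mathcal H$. The second problem is to relate $\partial\hat{\mathcal N}$ to $\mathcal T_n(\tilde L)$.

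### C. A Preview of the Proof

We work with the following function, which is continuous on all of $\mathcal U$:

$$\Phi(x,L)\triangleq\frac{d_1^2+d_2^2-4r^2}{2d_1d_2}+s_1s_2-\sqrt{(1-s_1^2)_+(1-s_2^2)_+}.\tag{4}$$

We write $\Phi(x)$ when $L$ is fixed. Under (3), the sets $\hat{\mathcal M}$ and $\mathcal T_n$ turn out to be $\{\Phi\le0\}$ and $\{\Phi=0\}$. To leave the region from a zero of $\Phi$, we move with the ratio $d_1/d_2$ held fixed. These paths are the classical circles of Apollonius, or straight lines when $d_1=d_2$.

## IV. Problem 1: Gradient Bound at the Candidate Minimizer

We first express the region and the equation through $\Phi$.

**Lemma 1.** *If (3) holds, then $\hat{\mathcal M}=\{x\in\mathcal U:\Phi(x)\le0\}$ and $\mathcal T_n=\{x\in\mathcal U:\Phi(x)=0\}$.*

*Proof.* Let $x\in\mathcal U$. If $x\notin\mathcal H$, then $d_i>L/\sigma_i\ge2r$ for some $i$. The first two terms of (4) are then positive and the third vanishes, so $\Phi(x)>0$.

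If $x\in\mathcal H$, the law of cosines and the addition formula give

$$\Phi(x)=-\cos\psi+\cos(\tilde\phi_1+\tilde\phi_2).$$

Both angles lie in $[0,\pi]$, so $\Phi(x)\le0$ exactly when $\tilde\phi_1+\tilde\phi_2\ge\psi$. Since $d_1^2+d_2^2-4r^2=2(z_1^2+\|\mathbf z\|^2-r^2)$, equation (2) multiplied by $d_1d_2$ reads $\Phi(x)=0$. ∎

**Theorem 1** ([3, Theorem 1]). *If (3) holds, then $\partial\hat{\mathcal M}=\mathcal T_n\cup\{x_1^*,x_2^*\}$.*

*Proof.* By Lemma 1 and continuity, $\Phi$ vanishes at every boundary point in $\mathcal U$. It remains to show that $x_1^*$, $x_2^*$, and the zeros of $\Phi$ are boundary points.

*On the axis.* If $|z_1|<r$, the first term of (4) is $-1$, and $d_i<2r$ gives $s_i<1$. Hence $\Phi\le-1+s_1s_2<0$. If $|z_1|>r$, the first term is $1$, so $\Phi\ge s_1s_2>0$. Therefore $x_1^*,x_2^*\in\partial\hat{\mathcal M}$, and $\Phi$ has no zero on the axis.

*Off the axis.* Let $\Phi(x)=0$, so that $\mathbf z\ne\mathbf 0$. For $t$ near $1$, the point

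$$x(t)\triangleq\Big(t^2z_1,\ \sqrt{t^2d_1^2-(t^2z_1+r)^2}\;\frac{\mathbf z}{\|\mathbf z\|}\Big)$$

is well defined, since the radicand equals $\|\mathbf z\|^2>0$ at $t=1$. Its distances to $x_1^*$ and $x_2^*$ are $td_1$ and $td_2$, because $d_2^2=d_1^2-4rz_1$. Consequently,

$$\Phi(x(t))=\frac{d_1^2+d_2^2-4r^2/t^2}{2d_1d_2}+t^2s_1s_2-\sqrt{(1-t^2s_1^2)_+(1-t^2s_2^2)_+}.$$

As $t$ grows, the first two terms strictly increase and the square root does not increase. Thus $x(t)\notin\hat{\mathcal M}$ for $t>1$, while $x(t)\to x\in\hat{\mathcal M}$ as $t\downarrow1$. Hence $x\in\partial\hat{\mathcal M}$. ∎

This proves the main theorem in every dimension, including the case of equality in (3). The angle $\psi$ is undefined at $x_1^*$ and $x_2^*$, but the axis computation shows that adding these points to $\hat{\mathcal M}$ would not change the boundary.

The argument also covers the separations excluded by (3), which are treated in [4]. For $\{i,j\}=\{1,2\}$, define

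$$\mathcal K_i\triangleq\Big\{x\in\mathcal U\cap\mathcal H:\ s_i=1,\ \Big(1+\frac{2\sigma_j}{\sigma_i}\Big)d_j^2\le4r^2-\frac{L^2}{\sigma_i^2}\Big\}.$$

**Corollary 1.** *For every $r>0$,*

$$\partial\hat{\mathcal M}=\mathcal T_n\cup\mathcal K_1\cup\mathcal K_2\cup\big(\{x_1^*,x_2^*\}\cap\mathcal H\big).$$

*Proof.* Both sides lie in the closed set $\mathcal H$, within which the proof of Lemma 1 does not use (3). On $\mathcal U\cap\mathcal H^\circ$ we have $s_1,s_2<1$ automatically, so the proof of Theorem 1 shows that $\partial\hat{\mathcal M}$ and $\mathcal T_n$ agree there.

A point of $\mathcal U\cap\partial\mathcal H$ cannot be interior to $\hat{\mathcal M}$. By continuity, it is a boundary point exactly when $\Phi\le0$. At such a point $s_i=1$ for some $i$, and

$$2d_1d_2\,\Phi=\frac{L^2}{\sigma_i^2}+\Big(1+\frac{2\sigma_j}{\sigma_i}\Big)d_j^2-4r^2,$$

which gives $\mathcal K_i$.

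Finally, if $x_i^*\in\mathcal H$, the nearby axis points with $|z_1|<r$ lie in $\mathcal H^\circ$. The axis computation then gives $x_i^*\in\partial\hat{\mathcal M}$. ∎

## V. Problem 2: Gradient Bound on a Convex Set

Theorem 2 of [3] states that $\partial\hat{\mathcal N}=\mathcal T_n(\tilde L)\cup\{x_1^*,x_2^*\}$ under the hypotheses below. The argument given there addresses the following inclusions, which we recover from Lemma 1. We then show that equality need not hold.

**Theorem 2.** *If (3) holds and $\hat{\mathcal M}\subseteq\mathcal I^\circ$, then*

$$\{x_1^*,x_2^*\}\subseteq\partial\hat{\mathcal N}\subseteq\mathcal T_n(\tilde L)\cup\{x_1^*,x_2^*\}.$$

*Proof.* On $\mathcal U\cap\mathcal I$ we have $\tilde L>0$, and $\tilde\Phi(x)\triangleq\Phi(x,\tilde L(x))$ is continuous. By the second paragraph of the proof of Lemma 1, $\hat{\mathcal N}$ and $\mathcal T_n(\tilde L)$ are the subsets of $\mathcal U\cap\mathcal I$ on which $\tilde\Phi\le0$ and $\tilde\Phi=0$, respectively.

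Since $\tilde L\le L$, we have $\hat{\mathcal N}\subseteq\hat{\mathcal M}$, and $\hat{\mathcal M}$ is closed relative to $\mathcal U$ by Lemma 1. Every $x\in\mathcal U\cap\partial\hat{\mathcal N}$ therefore lies in $\hat{\mathcal M}\subseteq\mathcal I^\circ$, and continuity forces $\tilde\Phi(x)=0$.

The axis points with $|z_1|<r$ lie in $\hat{\mathcal M}\subseteq\mathcal I$ and have $\psi=0$, so they belong to $\hat{\mathcal N}$. Those with $|z_1|>r$ lie outside $\hat{\mathcal M}$, and hence outside $\hat{\mathcal N}$. Thus $x_1^*,x_2^*\in\partial\hat{\mathcal N}$. ∎

**Example 1** (the second inclusion can be strict). Take $n=2$, $\sigma_1=\sigma_2=1$, $r=3$, and $L=40/3$, so that (3) holds. Let $\mathcal C$ be the closed disk of radius $10$ centered at $p=(0,1)$. Then

$$\tilde L(x)=\tfrac{10}3+\|x-p\|.$$

Since $d_i\le\sqrt{10}+\|x-p\|<\tilde L(x)$ on $\mathcal C$, we have $\mathcal I=\mathcal C$.

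To check the remaining hypothesis, let $x\in\hat{\mathcal M}$. Using $d_1^2+d_2^2\ge2d_1d_2$ in (4), and bounding the square root by $1$, we get

$$0\ge\Phi(x)\ge\frac{d_1d_2}{L^2}-\frac{18}{d_1d_2}.$$

Hence $\|x\|^2-9=(x-x_1^*)^T(x-x_2^*)\le d_1d_2\le40\sqrt2<57$. It follows that $\|x\|<9$ and $\|x-p\|<10$, so $\hat{\mathcal M}\subseteq\mathcal I^\circ$.

The function $\Phi((z_1,z_2),\ell)$ is smooth near $(p,10/3)$, because $\sqrt{10}<10/3$. It is even in $z_1$, and near that point

$$\Phi((0,z_2),\ell)=\frac{2(9+z_2^2)}{\ell^2}-\frac{18}{9+z_2^2}.$$

At $(p,10/3)$ its value is $0$, and its partial derivatives in $z_1$, $z_2$, and $\ell$ are $0$, $18/25$, and $-27/25$. Therefore

$$\tilde\Phi(x)=\tfrac{18}{25}(z_2-1)-\tfrac{27}{25}\|x-p\|+o(\|x-p\|)\le-\tfrac9{25}\|x-p\|+o(\|x-p\|).$$

So $\tilde\Phi(p)=0$ and $\tilde\Phi\le0$ in a neighborhood of $p$. The point $p$ belongs to $\mathcal T_2(\tilde L)$ but is interior to $\hat{\mathcal N}$.

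This example concerns only the description of the boundary. It does not affect the use of $\hat{\mathcal N}$ as an outer bound on the possible minimizers.

## VI. Conclusions

We derived the boundary theorem of [3] from the function (4). Continuity gives one inclusion. The signs on the axis and monotonicity under scaling give the other. The hypothesis on $r$ serves only to make the ball constraints redundant, and without it the boundary can acquire two explicit spherical pieces. When the gradient bound varies with position, the continuity argument survives, but a solution of the boundary equation can be an interior point. It would be of interest to characterize the convex sets $\mathcal C$ for which no such point exists.
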